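# A SHORT PROOF OF THE LIU–CUI THEOREM FOR VARIATIONAL INEQUALITIES AND RELATIVELY NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cui showed that a half-space projection method converges weakly to a common solution of a monotone Lipschitz variational inequality and a relatively nonexpansive fixed point problem, whenever one exists. They also identified the limit as the strong limit of the generalized projections of the iterates onto the solution set. Their setting is a 2-uniformly convex, uniformly smooth Banach space with a weakly sequentially continuous duality mapping. We give a short, self-contained proof in which both conclusions come from one inequality and smoothness replaces uniform smoothness. Like the original proof, ours uses the Lipschitz inequality when only one of the two points is feasible, and an example shows that the statement fails if it is assumed only for feasible pairs. Two companion methods are also treated, the second under uniform smoothness and an additional bound on its weights.

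*2010 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* Variational inequality, relatively nonexpansive mapping, generalized projection, weak convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. We write $VI(C,A)$ for the set of points $q\in C$ satisfying

$$\langle v-q,Aq\rangle\ge 0,\quad \forall v\in C. \tag{1.1}$$

Given also a mapping $T$ with fixed point set $F(T)$, we wish to approximate a point of

$$F:=VI(C,A)\cap F(T).$$

**Definition 1.1.** $A$ is *monotone on $C$* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$.

**Definition 1.2.** For $L>0$, $A$ is *$L$-Lipschitz at the points of $C$* if

$$\|Ax-Ay\|\le L\|x-y\|,\quad \forall x\in E,\ y\in C. \tag{1.2}$$

Nakajo [10] solved this problem by hybrid methods, which project onto an intersection of two convex subsets of $C$ at every step. Liu and Cui [7] proposed projecting onto a half-space instead. With the notation $J,\phi,\Pi,c_1$ recalled in Section 2, their method is the following.

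**Algorithm 1.1** ([7, Algorithm 3.1]). Choose $x_0\in E$ and, for $n\ge0$, put

$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=Ty_n,\\
r_n(u)=\phi(y_n,x_n)+2\lambda_n\langle y_n-u,Ax_n-Ay_n\rangle,\\
C_n=\{u\in E:\phi(u,z_n)+r_n(u)\le\phi(u,x_n)\},\\
x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_{C_n}x_n\big),
\end{cases}$$

where $\alpha_n\in[0,1]$, $\limsup\alpha_n<1$ and $0<\inf\lambda_n\le\sup\lambda_n<\frac{c_1}{2L}$.

**Theorem 1.3** ([7, Theorem 3.2]). *Let $E$ be 2-uniformly convex with constant $c_1$ and uniformly smooth, and let $J$ be weakly sequentially continuous. Suppose that $A$ is monotone on $C$ and satisfies (1.2), that $T:C\to C$ is relatively nonexpansive, and that $F\ne\emptyset$. Then the iterates of Algorithm 1.1 converge weakly to some $x^*\in F$, and $\Pi_Fx_n\to x^*$ in norm.*

In [7] the Lipschitz hypothesis is worded as Lipschitz continuity "on $C$". The proof there applies it to the pairs $(x_n,y_n)$, although $x_n$ need not lie in $C$, so we have written it as (1.2). If it is imposed only on $C\times C$, the statement is false (Remark 3.6).

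The proof in [7] is the only one we know for this iteration. It rests on seven quoted lemmas and on the uniform continuity of $J$ on bounded sets. Its last step takes from Iiduka and Takahashi [6] the fact that $\{\Pi_Fx_n\}$ is a Cauchy sequence. It then passes to the limit in the variational characterization of $\Pi_F$ and appeals to the strict monotonicity of $J$.

One could instead use the general theory of Bregman monotone sequences, which obtains weak convergence by comparing two weak cluster points; see [3] and [11, Proposition 2.7 and Example 2.9]. That comparison still requires a proof that the cluster points lie in $F$, and it leaves the convergence of $\Pi_Fx_n$ to a separate argument. This suggests two questions.

(Q1) Can both conclusions of Theorem 1.3 be obtained at once, with neither a Cauchy argument nor a comparison of cluster points?

(Q2) Does the proof need uniform smoothness, or the structure theory of $F(T)$ and $VI(C,A)$?

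The answers are yes and no, respectively. Every weak cluster point $q$ of $\{x_n\}$ satisfies

$$c_1\|\Pi_Fx_n-q\|^2\le\phi(q,x_n)-\lim_{m\to\infty}\phi(q,x_m),$$

and both conclusions can be read off from this. Moreover, a single factorized estimate controls all the residuals and also shows that $F$ is closed and convex. Remark 3.3 compares the two proofs and credits the ideas we borrow.

## 2. Preliminaries

From here on, $E$ is a smooth and 2-uniformly convex real Banach space. In particular it is reflexive and strictly convex. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence.

The normalized duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a bijection, and $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $\langle u,Jx_n\rangle\to\langle u,Jx\rangle$ for every $u\in E$. Put

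$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

As in [7], the *2-uniform convexity constant* means a number $c_1>0$ such that

$$\phi(x,y)\ge c_1\|x-y\|^2,\quad\forall x,y\in E. \tag{2.1}$$

We need three familiar formulas. Expanding the definition of $\phi$ gives

$$\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle u-y,Jy-Jx\rangle. \tag{2.2}$$

Since $\phi(u,J^{-1}f)=\|u\|^2-2\langle u,f\rangle+\|f\|^2$ is convex in $f$,

$$\phi\big(u,J^{-1}(tJx+(1-t)Jy)\big)\le t\phi(u,x)+(1-t)\phi(u,y),\quad t\in[0,1]. \tag{2.3}$$

Finally, let $K\subset E$ be nonempty, closed and convex. The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive, so it has exactly one minimizer $p=\Pi_Kx$ on $K$. This is Alber's generalized projection [1]. For $u\in K$, the derivative at $p$ in the direction $u-p$ is nonnegative. In view of (2.2), this says that

$$\langle u-p,Jp-Jx\rangle\ge0,\quad\text{or equivalently}\quad \phi(u,p)\le\phi(u,x)-\phi(p,x). \tag{2.4}$$

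**Definition 2.1** (cf. [8]). Let $D\subset E$ be closed and convex. A mapping $T:D\to E$ with $F(T)\neq\emptyset$ is *relatively nonexpansive* if

(i) $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in D$;

(ii) $Tq=q$ whenever $v_n\in D$, $v_n\rightharpoonup q$ and $v_n-Tv_n\to0$.

## 3. Main results

The standing hypotheses are these.

(B1) $F\ne\emptyset$.

(B2) $A$ is monotone on $C$.

(B3) $A$ is $L$-Lipschitz at the points of $C$.

**Remark 3.1.** (1) The term $\|u\|^2$ cancels from the inequality defining $C_n$, which is therefore affine in $u$. So $C_n$ is closed and convex.

(2) If $x_n=y_n=z_n$, then $x_n\in F$. Indeed, $x_n\in C$, $Tx_n=x_n$, and (2.4) applied to $y_n$ becomes $\lambda_n\langle u-x_n,Ax_n\rangle\ge0$ for all $u\in C$. In [7] the algorithm stops at such a point. We let it run, which by (3.2) below, with $u=x_n$, only repeats that point.

The next theorem contains Theorem 1.3.

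**Theorem 3.2.** *Let $E$ be smooth and 2-uniformly convex with constant $c_1$, and let $J$ be weakly sequentially continuous. Let $T:C\to E$ be relatively nonexpansive, and assume* (B1)–(B3). *Then $F$ is closed and convex, Algorithm 1.1 is well defined, and there is $x^*\in F$ such that*

$$x_n\rightharpoonup x^*\qquad\text{and}\qquad\Pi_Fx_n\to x^*.$$

*Proof.* **Step 1.** *The iteration is well defined, and $\phi(u,x_n)$ is nonincreasing for each $u\in F$.*

For every $u\in C$, formulas (2.2), (2.4) and (B2) give

$$\begin{aligned}
\phi(u,y_n)-\phi(u,x_n)+r_n(u)
&=2\langle u-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle+2\lambda_n\langle u-y_n,Ay_n\rangle\\
&\le2\lambda_n\langle u-y_n,Au\rangle.
\end{aligned}\tag{3.1}$$

If $u\in F$, the last expression is nonpositive and $\phi(u,z_n)\le\phi(u,y_n)$. Hence $F\subset C_n$, and $p_n:=\Pi_{C_n}x_n$ exists. By (2.3) and (2.4),

$$\phi(u,x_{n+1})\le\phi(u,x_n)-(1-\alpha_n)\phi(p_n,x_n),\quad\forall u\in F. \tag{3.2}$$

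Thus $\{x_n\}$ is bounded by (2.1), and $\varepsilon_n:=\sqrt{\phi(p_n,x_n)/c_1}\to0$ because $\limsup\alpha_n<1$.

**Step 2.** *All weak cluster points of $\{x_n\}$ belong to $F$.*

Put $d_n=\|x_n-y_n\|$ and $\kappa=2L\sup\lambda_n/c_1<1$. By (2.1), $\|p_n-x_n\|\le\varepsilon_n$, so $\|p_n-y_n\|\le\varepsilon_n+d_n$. Since $p_n\in C_n$, (2.1) and (B3) yield

$$\|p_n-z_n\|^2\le\varepsilon_n^2-d_n^2+\kappa d_n(\varepsilon_n+d_n)=(\varepsilon_n+d_n)\big(\varepsilon_n-(1-\kappa)d_n\big). \tag{3.3}$$

The left side is nonnegative, so $d_n\le\varepsilon_n/(1-\kappa)\to0$. Then (3.3) gives $p_n-z_n\to0$, and hence $y_n-Ty_n\to0$.

Now let $x_n\rightharpoonup q$ along a subsequence, and take limits along it. We have $y_n\rightharpoonup q$, so $q\in C$ and $Tq=q$. Fix $u\in C$. Both $Jx_n$ and $Jy_n$ tend weakly to $Jq$, whence

$$\phi(u,y_n)-\phi(u,x_n)=\|y_n\|^2-\|x_n\|^2+2\langle u,Jx_n-Jy_n\rangle\to0.$$

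Also $r_n(u)\ge-2\lambda_nL\|y_n-u\|d_n$, and this lower bound tends to $0$. As $\inf\lambda_n>0$, (3.1) gives $\langle u-q,Au\rangle\ge0$. For $v\in C$, take $u=q+t(v-q)$ with $0<t\le1$, divide by $t$, and let $t\downarrow0$. By (B3) this gives (1.1), so $q\in F$.

**Step 3.** *$F$ is closed and convex, and $\Pi_Fx_n$ converges to every weak cluster point of $\{x_n\}$.*

For $x\in C$, let $H(x)$ be the set $C_0$ produced by the starting point $x_0=x$. Step 1 shows that $F\subset H(x)$. If $x\in H(x)$, then $p_0=x$ and $\varepsilon_0=0$, so (3.3) forces $x=y_0=z_0$, and $x\in F$ by Remark 3.1. Therefore $F=C\cap\bigcap_{x\in C}H(x)$, which is closed and convex.

Let $q$ be a weak cluster point of $\{x_n\}$. Since $q\in F$, the limit $\ell=\lim\phi(q,x_n)$ exists. For $u\in F$ and $m\ge n$, (3.2) and (2.2) give

$$\phi(u,x_n)\ge\phi(u,x_m)=\phi(u,q)+\phi(q,x_m)+2\langle u-q,Jq-Jx_m\rangle.$$

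Letting $m\to\infty$ along a subsequence with $x_m\rightharpoonup q$, we get $\phi(u,x_n)\ge\phi(u,q)+\ell$. Now choose $u=\Pi_Fx_n$, the minimizer of $\phi(\cdot,x_n)$ on $F$. Then

$$c_1\|\Pi_Fx_n-q\|^2\le\phi(\Pi_Fx_n,x_n)-\ell\le\phi(q,x_n)-\ell\to0. \tag{3.4}$$

So the bounded sequence $\{x_n\}$ in the reflexive space $E$ has exactly one weak cluster point, namely $x^*=\lim\Pi_Fx_n$. Hence $x_n\rightharpoonup x^*$. $\square$

**Remark 3.3.** (1) The proof is simpler than that of [7] in the following respects.

- Inequality (3.4) replaces the Cauchy lemma [7, Lemma 2.5], the limit in the variational characterization of $\Pi_F$, and the appeal to strict monotonicity of $J$.
- The factorization (3.3) bounds the residuals directly by $\varepsilon_n$. No preliminary bounds on $\{y_n\}$ and $\{z_n\}$ are needed, nor is [7, Lemma 2.4].
- The case $\varepsilon_0=0$ of (3.3) replaces the two separate results that $F(T)$ and $VI(C,A)$ are closed and convex.
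- The uniform continuity of $J$ is never used.

Of the remaining lemmas of [7], Lemma 2.6 defines $c_1$. The parts of Lemmas 2.2, 2.3 and 2.7 that we need are proved in (2.4) and at the end of Step 2.

(2) Steps 1 and 2 keep the outline of [7], whose separating inequality comes from Nakajo [10]. See [5] for a survey of such half-space methods. The substitution ending Step 2 is Minty's device [9]. Writing a fixed point set as an intersection of separating half-spaces is an idea from [4] and [3].

In Hilbert space, the limiting identity in Step 3 is the classical one behind Opial's lemma [12] and asymptotic centers. It is also known there that the projections of a Fejér monotone sequence converge to its asymptotic center; see [2, Fact 3.3]. Our shortcut is to evaluate that identity at $\Pi_Fx_n$ before weak convergence is known, so that weak convergence follows from it.

The same argument handles the other two methods of [7]. There $T$ is defined on all of $E$. Its restriction to $C$ is relatively nonexpansive and gives the same set $F$, which is thus closed and convex by Theorem 3.2. The rest of Step 3 depends on the iteration only through (3.2) and the conclusion of Step 2, so only these need checking. The stopping tests of [7] again hold only at points of $F$, and we omit them.

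**Theorem 3.4** (cf. [7, Theorem 3.5]). *Let $E$ and $J$ be as in Theorem 3.2, let $T:E\to E$ be relatively nonexpansive, and assume* (B1)–(B3). *In Algorithm 1.1, allow $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, and replace the first three lines by*

$$\begin{cases}
v_n=Tx_n,\qquad y_n=\Pi_CJ^{-1}(Jv_n-\lambda_nAv_n),\\
r_n(u)=\phi(y_n,v_n)+2\lambda_n\langle y_n-u,Av_n-Ay_n\rangle,\\
C_n=\{u\in E:\phi(u,y_n)+r_n(u)\le\phi(u,x_n)\}.
\end{cases}$$

*Then $x_n\rightharpoonup x^*$ and $\Pi_Fx_n\to x^*$ for some $x^*\in F$.*

*Proof.* Inequality (3.1) holds with $v_n$ in place of $x_n$. For $u\in F$ it gives

$$\phi(u,y_n)+r_n(u)\le\phi(u,v_n)\le\phi(u,x_n).$$

So $F\subset C_n$, (3.2) holds, and $\|p_n-x_n\|\le\varepsilon_n\to0$. From $p_n\in C_n$, (2.1), (B3) and $2st\le s^2+t^2$, we obtain

$$(c_1-\lambda_nL)\big(\|p_n-y_n\|^2+\|y_n-v_n\|^2\big)\le c_1\varepsilon_n^2.$$

Hence $x_n-y_n\to0$ and $x_n-Tx_n\to0$, so every weak cluster point of $\{x_n\}$ lies in $C\cap F(T)$. The limit argument of Step 2, with $v_n$ in place of $x_n$, puts it in $VI(C,A)$. $\square$

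**Theorem 3.5** (cf. [7, Theorem 3.8]). *Let $E$ and $J$ be as in Theorem 3.2, with $E$ also uniformly smooth. Let $T:E\to E$ be relatively nonexpansive, and assume* (B1)–(B3). *Suppose that $0<a\le\beta_n\le1$ and $\limsup\beta_n<1$. In Algorithm 1.1, replace $z_n$ and $C_n$ by*

$$\begin{cases}
z_n=J^{-1}\big(\beta_nJTx_n+(1-\beta_n)Jy_n\big),\\
C_n=\{u\in E:\phi(u,z_n)+(1-\beta_n)r_n(u)\le\phi(u,x_n)\}.
\end{cases}$$

*Then $x_n\rightharpoonup x^*$ and $\Pi_Fx_n\to x^*$ for some $x^*\in F$.*

*Proof.* For $u\in F$, (2.3) and (3.1) give

$$\phi(u,z_n)+(1-\beta_n)r_n(u)\le\beta_n\phi(u,Tx_n)+(1-\beta_n)\big(\phi(u,y_n)+r_n(u)\big)\le\phi(u,x_n).$$

So $F\subset C_n$, (3.2) holds, and $\varepsilon_n\to0$. The computation leading to (3.3) now gives

$$\|p_n-z_n\|^2+(1-\beta_n)(1-\kappa)d_n^2\le\varepsilon_n^2+\varepsilon_nd_n.$$

As $\limsup\beta_n<1$, it follows that $d_n\to0$, and then that $z_n-y_n\to0$. In a uniformly smooth space $J$ is uniformly continuous on bounded sets, so

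$$\beta_n(JTx_n-Jy_n)=Jz_n-Jy_n\to0.$$

By (2.1) and the identity $\phi(v,w)+\phi(w,v)=2\langle v-w,Jv-Jw\rangle$, we have $c_1\|v-w\|\le\|Jv-Jw\|$. Since $\beta_n\ge a$, we get $Tx_n-y_n\to0$, and hence $x_n-Tx_n\to0$. Every weak cluster point of $\{x_n\}$ thus lies in $C\cap F(T)$, and the limit argument of Step 2 puts it in $VI(C,A)$. $\square$

The next two examples explain where our hypotheses differ from the wording of [7]. In both, $E$ is Euclidean, $c_1=1$, $T$ is the identity, $\lambda_n=\frac14$ and $\alpha_n=0$.

**Remark 3.6.** The proof of Theorem 3.2 uses (1.2) only on $C\times C$ and for the pairs $(x_n,y_n)$, where [7] uses it too. Pairs in $C\times C$ alone do not suffice, even when $x_0\in C$.

Let $E=\mathbb R^2$ and $C=\mathbb R\times\{0\}$. Put $A(s,0)=(s,s)$, and $Ax=4x$ for $x\notin C$. The restriction of $A$ to $C$ is monotone and $\sqrt2$-Lipschitz, the step size is admissible for $L=\sqrt2$, and $F=\{0\}$. By the equality in (3.1),

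$$C_n=\{u:\langle u-y_n,w_n\rangle\le0\},\qquad w_n=x_n-y_n-\tfrac14(Ax_n-Ay_n).$$

From $x_0=(1,0)$ we get $y_0=(\frac34,0)$, $w_0=\frac1{16}(3,-1)$ and $x_1=(\frac{31}{40},\frac3{40})\notin C$. Next $y_1=0$ and $w_1=0$, so $C_1=E$. Thus $x_n=x_1\notin F$ for all $n\ge1$, and the stopping test is never met.

**Remark 3.7.** The condition $\limsup\beta_n<1$ is absent from [7, Theorem 3.8], but it cannot simply be omitted. Take $E=C=\mathbb R$, $Ax=x$, $\beta_n=1$ and $x_0=1$. Then $z_n=x_n$ and $C_n=E$, so $x_n=1$ and $y_n=\frac34$ for all $n$, while $F=\{0\}$.

## 4. Deduced results

Choosing the identity for $T$ in Theorem 3.4 recovers [7, Theorems 4.1 and 4.2], with the Lipschitz hypothesis in the form (B3) and without uniform smoothness.

**Theorem 4.1.** *Let $E$ and $J$ be as in Theorem 3.2. Assume* (B2), (B3) *and $VI(C,A)\ne\emptyset$. Run Algorithm 1.1 with $z_n=y_n$, allowing $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$. Then $\Pi_{VI(C,A)}x_n$ converges in norm to some $x^*\in VI(C,A)$, and both $\{x_n\}$ and $\{y_n\}$ converge weakly to $x^*$. If $C=E$, then $Ax^*=0$ and $x^*=\lim\Pi_{A^{-1}0}x_n$.*

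*Proof.* The identity is relatively nonexpansive, so Theorem 3.4 applies, and its proof shows that $x_n-y_n\to0$. For the last assertion, note that $VI(E,A)=A^{-1}0$. $\square$
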